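# The Price of Weak Directional Structure: A Superpolylogarithmic Barrier for Stochastic Contextual Bandits with a Monotone Optimal Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Johnson model meal kit packaging as a contextual bandit with I.I.D. scalar contexts, stationary costs and $K$ ordered actions. They state an $\tilde O(K^5\sqrt T)$ regret bound under *weak directional structure*, which says that the optimal action increases with the context. We determine how far the dependence on $K$ can be improved.

The natural target $\tilde O(\sqrt{KT})$ is unattainable. For large $K$ and $T\ge K\exp((\log K)^{1/3})$, every learner has worst-case regret at least $\sqrt{KT}\exp(c(\log K)^{1/3})$. We also give an algorithm with regret $\sqrt{KT}\exp((\log T)^{1/3+o(1)})$. Hence, when $T$ is a fixed power of $K$ greater than one, the minimax regret is

$$\sqrt{KT}\,\exp\big((\log K)^{1/3+o(1)}\big).$$

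At these horizons, attaining this rate requires $\exp((\log K)^{1/3-o(1)})$ batches of feedback.

**Key words:** Contextual packaging, Contextual bandits, Directional structure, Minimax lower bounds, Batched feedback

## 1. Introduction

A meal kit provider chooses the insulation and ice for every box it ships. Gong and Johnson observe that a hotter or longer journey should never call for lighter packaging. They use this ordering to obtain $\sqrt T$ regret with no smoothness assumption on the costs. Their bound is optimal in the horizon but grows as the fifth power of the number of packaging options.

### 1.1. Motivation

Packaging options multiply as liners and ice packs are combined, so the dependence on $K$ matters. With a single context, the minimax regret is of order $\sqrt{KT}$. With a continuum of contexts and a monotone optimal action, general policy-learning methods give $\tilde O(K\sqrt T)$.

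There is reason to expect the smaller rate. Finding the best action for one context restricts the best action for all others, so a divide-and-conquer search should need only logarithmically many looks at each action. We show that this expectation is correct about the power of $K$, but that the overhead exceeds every power of $\log K$.

The obstacle is that the provider cannot choose which boxes arrive. Each comparison takes time, which limits how many comparisons can be made one after another.

### 1.2. Our Work

All results concern I.I.D. contexts and stationary costs.

- **A lower bound.** For large $K$ and $T\ge K\exp((\log K)^{1/3})$, regret $\sqrt{KT}\exp(c(\log K)^{1/3})$ is unavoidable under weak directional structure (Theorem 1). If $T\ge K^4$, this holds even with known material costs, monotone failure probabilities and conditional one-sided feedback (Remark 1).
- **A matching exponent.** Theorem 2 shows that $1/3$ cannot be increased at polynomial horizons. The two bounds differ by a factor $O((\log\log K)^{2/3})$ inside the exponential.
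- **A need for many updates.** At these horizons, polylogarithmically many batches raise the exponent from $1/3$ to at least $1/2-o(1)$.
- **Continuous actions.** If costs are Lipschitz in the action but need not be convex, the minimax regret under weak directional structure is $T^{2/3}\exp((\log T)^{1/3+o(1)})$ (Corollary 2).

| | Earlier bounds | This paper |
|---|---|---|
| $K$ actions, $T=K^\beta$, $\beta>1$ fixed | $\Omega(\sqrt{KT})$, $\tilde O(K\sqrt T)$ | $\sqrt{KT}\exp((\log K)^{1/3+o(1)})$ |
| Actions in $[0,1]$, costs Lipschitz in the action | $\Omega(T^{2/3})$, $\tilde O(T^{3/4})$ | $T^{2/3}\exp((\log T)^{1/3+o(1)})$ |

**Table 1.** Minimax regret under weak directional structure.

The lower bounds are not claimed under Gong and Johnson's stronger Property 1 (decreasing differences). They are asymptotic, and say nothing numerical about a menu of fifty options.

### 1.3. Paper Layout

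Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the lower bound. Section 5 presents the algorithm and the resulting minimax rates. Section 6 concludes. Three lemmas are proved in the appendices.

## 2. Literature Review

### 2.1. Contextual Bandits

Auer et al. (2002) prove the $\Omega(\sqrt{KT})$ lower bound and introduce EXP4. Running EXP4 on monotone policies discretized by an initial sample, as Beygelzimer et al. (2011) do for VC classes, gives $\tilde O(K\sqrt T)$. Discretizing the actions then gives the $\tilde O(T^{3/4})$ entry of Table 1. For continuous actions, Gong and Johnson prove an $\Omega(T^{2/3})$ bound and match it for jointly Lipschitz costs that are convex in the action.

Han et al. (2020) exploit a monotone optimal bid in first-price auctions. Their learner has the cross-learning feedback of Balseiro et al. (2019), which reveals an action's reward in every context. Chatterjee and Sen (2021) impose monotonicity on the mean rewards of two arms. Neither model settles our question.

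In many bandit models, $O(\log\log T)$ batches suffice for nearly optimal regret. See Perchet et al. (2016), Simchi-Levi and Xu (2020), and Jiang and Ma (2024).

### 2.2. Searching for Monotone Paths

Aggarwal et al. (1987) study exact search in monotone and totally monotone matrices. Ding (2027) gives an optimal deterministic parallel algorithm for the totally monotone case. Arias-Castro et al. (2008) study the detection of a planted path in noise.

We borrow three techniques. The first is moment matching, as in Lepski et al. (1999). The second is simulating queries while postponing access to a hidden bit, as in the composition theorem of Gavinsky et al. (2019). The third is the precision sampling of Andoni et al. (2010), which we apply recursively in the manner of Kearns et al. (2002). The exponent $1/3$ comes from the flow argument in Lemma 2 and the tournament in Lemma 3.

## 3. Problem Formulation

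In each round $t\le T$, the learner sees a context $x_t\in[0,1]$, drawn independently from an unknown distribution $\mu$. It chooses $a_t\in[K]$ and observes a cost in $[0,1]$. The cost is drawn independently from a fixed law depending on $(x_t,a_t)$, with mean $\ell(x_t,a_t)$. The regret against a policy $\pi$ is

$$\mathbb E\sum_{t\le T}\big[\ell(x_t,a_t)-\ell(x_t,\pi(x_t))\big].$$

**Weak directional structure** (Gong and Johnson, Property 2) requires the optimal action $a^*(x)$ to be nondecreasing in $x$. Let $\mathcal R(K,T)$ be the minimax regret against $a^*$ over such instances.

A learner *uses $M$ batches* if it divides the horizon into at most $M$ intervals, possibly adaptively, and sees costs only at the end of each interval.

Both proofs pass through a noiseless problem. An algorithm queries cells of a binary matrix, whose columns stand for contexts and whose rows stand for actions. A column is **covered** once a query in it has returned 1.

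Logarithms are natural. Auxiliary notation is local to Section 4 or Section 5 and the corresponding appendices.

## 4. Negative Results

**Theorem 1.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, and consider either*

*(a) any learner, with $L=(\log K)^{1/3}$; or*

*(b) any learner using $M$ batches, where $2\le M\le\exp((\log K)^{1/3})$, with $L=\sqrt{\log K/\log M}$.*

*For every $T\ge Ke^L$, there is an instance with uniformly distributed contexts on a finite set, Bernoulli costs, and a unique, increasing optimal action, on which the regret is at least $\sqrt{KT}\,e^{cL}$.*

### 4.1. A Hierarchy of Decoys

Fix integers $b,n$, and put $N=b^n$ and $\delta=b^{-1/2}$. The *root* is an $N\times N$ matrix, regarded as a box of level $n$. A box of level $j\ge1$ is a $b\times b$ array of *children* of level $j-1$. Each of the $b$ rows of this array is a *route*. Boxes of level 0 are cells.

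Every box $v$ has a type in $\{0,1\}$. Given its type, it draws a $b\times b$ binary array $\xi_v$:

- For type 1, $\xi_v$ is the indicator of one uniformly random route.
- For type 0, the entries are independent Bernoulli$(1/(2b))$ variables.

A child's type is the maximum of its entry in $\xi_v$ and an independent Bernoulli$(\delta)$ variable. The value of a cell is its type.

If the root has type 1, following the chosen routes leads to one cell of value 1 in every column. We call these cells *planted*. Other boxes of type 1 are decoys.

A bandit learner is free to profit from decoys, so we first show that it cannot profit much.

**Lemma 1.** *Let $b$ be sufficiently large and $n\le b^{1/4}/10$. If the root has type 0, any algorithm making at most $Q$ queries covers at most $5n\delta Q$ columns in expectation.*

The decoys nevertheless conceal the type of the root. An algorithm has *$D$ stages* if it submits $D$ sets of queries, each chosen after seeing the answers to the earlier sets.

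**Lemma 2.** *Let $b\ge25$ and $A\ge0$. For any algorithm with $D$ stages and at most $Q$ queries, the total variation distance between its transcripts under the two root types is at most*

$$De^{-A/1250}+\frac QN\,(0.98)^n(3b)^A.$$

The proofs are in Appendices A and B.

### 4.2. The Regret Lower Bound

*Proof of Theorem 1.* Let $C$ be a large absolute constant, and set

$$r=\lceil\log K\rceil,\qquad g=r^3,\qquad n=\Big\lceil \frac{C\log K}{L}\Big\rceil,$$

$$b=\Big\lfloor\Big(\frac{K}{g(n+1)}\Big)^{1/n}\Big\rfloor,\qquad q=\lfloor b^{1/4}\rfloor.$$

As $K\to\infty$, we have $\log b=(1+o(1))L/C$ and $n=o(q)$. Consequently $K/2\le g(n+1)N\le K$.

Let $D=q+1$ in case (a) and $D=M+1$ in case (b). In both cases $\log D\le 2\log K/L^2$. Take $A=1250\log(100D)$. Then $\log(q(3b)^A)=O(\log K/L)$, with a constant independent of $C$.

For $C$ large, Lemma 2 with $Q=qN$ therefore gives distance at most $1/100+o(1)$. With Lemma 1, this proves the following.

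> **(∗)** If the root has type 1, an algorithm with $D$ stages and $qN$ queries covers at most $N/50$ columns in expectation.

**Making the planted cells monotone.** Draw the matrix with root type 1. Index rows and columns from 0, and let $z^*(i)$ be the planted row in column $i$.

Suppose $b^k$ is the largest power of $b$ dividing $i\ge1$. The planted cells of columns $i-1$ and $i$ lie on the same route of a box of level $k+1$. Thus $|z^*(i)-z^*(i-1)|<b^k$.

Define $s(0)=0$ and $s(i)=s(i-1)+b^k$. Then $s(i)+z^*(i)$ is strictly increasing, and $s(N-1)\le nN$.

Let the contexts be uniform on $N$ ordered points, one per column. At context $i$, the cell in row $z$ owns the $g$ actions

$$g(s(i)+z)+1,\ \dots,\ g(s(i)+z+1).$$

All of these belong to $[K]$.

**Costs.** For each context–action pair owned by a cell, independently draw $J$ uniformly from $\{0,\dots,r-1\}$. Give the pair the quality

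$$\theta=\begin{cases}\cos(2\pi J/r)&\text{if the cell has value }1,\\ \cos(\pi(2J+1)/r)&\text{if the cell has value }0.\end{cases}$$

All other pairs have $\theta=-1$. Set $m=\lceil3T/(qN)\rceil$ and $\epsilon=(2m)^{-1/2}$. A pair's costs are Bernoulli with mean $(1-\epsilon\theta)/2$.

Let $\mathcal G$ be the event that every planted cell owns an action of quality 1. It fails with probability at most $Ne^{-r^2}=o(1)$. On $\mathcal G$ there is an increasing optimal policy. Since $\cos(\pi/r)\le1-2/r^2$, any play outside the cells of value 1 then has regret at least $\epsilon/r^2$.

The two quality laws have equal moments of every order below $r$. Indeed, the average of a trigonometric polynomial of degree below $r$ over $r$ equally spaced angles does not depend on their offset.

Encode the first $2m$ costs of a pair as signs $\sigma_k$. Their density relative to uniform signs is $\mathbb E_\theta\prod_k(1+\epsilon\theta\sigma_k)$. By Parseval's identity, the squared $L^2$ distance between the densities for the two cell values is at most

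$$4\sum_{k\ge r}\binom{2m}{k}\epsilon^{2k}\le\frac8{r!}.$$

Draw each pair's sequence of costs in advance. Define a *modified process* as follows. The first $2m$ costs of every owned pair follow the value-0 law, independently of the matrix. Later costs follow their original conditional law, given these costs and the cell's value. This changes the joint law of the matrix and all costs by at most $2NK/\sqrt{r!}=o(1)$ in total variation.

**Simulation in few stages.** Divide the horizon into $q$ nearly equal epochs. Let $\mathcal E$ be the event that each context occurs at most $m$ times per epoch and at least $T/(2N)$ times overall. Since $T/(qN)\ge g$, Chernoff bounds give $\Pr(\mathcal E)=1-o(1)$.

A query algorithm can simulate the learner in the modified process. It draws the contexts in advance and stops if $\mathcal E$ fails.

In case (a), before each epoch it queries every new cell owning a pair that has been played more than $m$ times. No other pair can pass $2m$ plays during the epoch, so all required costs can be generated. In case (b), it makes these queries at the end of each batch, before disclosing costs. Either simulation uses at most $D-1$ stages and $T/m\le qN/3$ queries.

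In a final stage, choose for each context one of its rounds uniformly at random. Query the cell owning the action played in that round, if there is one. Call the context *served* if this cell has value 1.

By (∗) and Markov's inequality, the probability that $\mathcal E$ holds and more than $N/2$ contexts are served is at most $1/25$. Thus in the original process, with probability at least $0.9$, both $\mathcal E$ and $\mathcal G$ hold and at least $N/2$ contexts are unserved.

Let $Z$ count the plays outside cells of value 1. Averaging over the sampled rounds gives

$$\mathbb E[Z\mathbf 1_{\mathcal G}]\ge\frac T{2N}\cdot\frac N2\cdot0.9>\frac T5.$$

Some instance in $\mathcal G$ therefore has regret greater than

$$\frac{\epsilon T}{5r^2}=\Omega\Big(\frac{\sqrt{qNT}}{r^2}\Big)\ge\sqrt{KT}\,e^{cL}.\tag{1}$$

Finally, lower the mean cost of one quality-1 action in each planted cell by an arbitrarily small amount. The optimal action becomes unique and increasing. The bound survives because regret is continuous in the means. □

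**Remark 1 (The packaging model).** Suppose $T\ge K^4$, so that $\epsilon=o(1/K)$. Give action $a$ the known material cost $a/(8K)$, and charge a penalty of $1/2$ with failure probability

$$\tfrac12\ell(i,a)+\tfrac14(1+i/N-a/K).$$

This probability increases in $i$ and decreases in $a$. The mean total cost is $\ell(i,a)/4$ plus a function of $i$.

The failure indicator can be generated from one Bernoulli$(\ell(i,a))$ observation by mixing it with a known coin. Conditional one-sided feedback is determined by that indicator. Hence Theorem 1 holds in this model, with the regret divided by four.

## 5. Main Algorithm

We first solve the noiseless problem for an arbitrary binary matrix $G$ with $N$ columns and $K$ rows. Assume $N,K\le H$, where $H$ is large. By padding, we may take $N$ and $K$ to be powers of two.

Put $\lambda=\lceil\log^2H\rceil$. Here "with high probability" (w.h.p.) means with probability $1-e^{-\Omega(\lambda)}$.

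A **pass** queries at most one cell per column. A *block* is an interval of columns whose width is a power of two. A *path* $\pi$ is a nondecreasing map from columns to rows. For a block $I$ and a row interval $J$, write

$$V_\pi(I)=\sum_{x\in I}G(x,\pi(x)),\qquad h_\pi(I)=\pi(\max I)-\pi(\min I),\qquad h(J)=|J|-1.$$

Over disjoint sub-blocks of $I$, the values of $h_\pi$ sum to at most $h_\pi(I)$.

**Definition 1.** A *$(w,P,\alpha,E)$-solver*, where $P\ge1$ and $\alpha\le1$, receives a block $I$ of width at most $w$ and a row interval $J$. It uses at most $P$ passes on $I$. For each fixed matrix and each fixed path with $\pi(I)\subseteq J$, it covers at least $\alpha V_\pi(I)-Eh(J)$ columns w.h.p.

Number the rows from 0. Let $\mathcal J$ consist of the single rows and all row intervals $[s2^j,(s+2)2^j)$ with integers $s,j\ge0$. A *rate function* is a map $p:\mathcal J\to[0,\infty)$. Its *load* is

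$$\|p\|=\sum_{J\in\mathcal J}|J|\min\{1,p(J)\}.$$

### 5.1. Searching Many Intervals at Once

Running a solver separately on many intervals would multiply its cost by their number. The next lemma makes the cost additive.

**Lemma 3.** *Given a $(w,P,\alpha,E)$-solver, there is a procedure that takes a block $I$ of width $w$ and a rate function $p$, and uses at most $\lambda^3(P+\|p\|)$ passes. For each $J\in\mathcal J$ and each path with $\pi(I)\subseteq J$, w.h.p. it covers at least*

$$\alpha V_\pi(I)-4Eh_\pi(I)-2/p(J)$$

*columns.*

*Proof.* Query each cell $(x,a)$ independently with probability $\min\{1,\max_{J'\ni a}p(J')\}$. W.h.p. this takes at most $2\|p\|+\lambda$ passes; stop if it would take more. Each column in which a 1 is found *nominates* one row where it was found.

Now proceed upward through the blocks obtained by repeatedly halving $I$. At a block $I'$, consider each row $a$ nominated by one of its halves. For every $s\in\{0,1,2,4,\dots,K\}$, run the solver on $I'$ and the rows within distance $s$ of $a$. The half whose nominee produces the run covering the most columns wins, and $I'$ adopts its nominee. Disjoint blocks work in parallel, so this tournament takes $O(P\log^2H)$ passes.

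Fix $\pi$, and put $\vartheta(I')=\alpha V_\pi(I')-4Eh_\pi(I')$. Draw in advance the outcome of every possible run $(I',a,s)$. W.h.p. all of them meet the solver's guarantee for $\pi$. Condition on such outcomes. Every $a\in\pi(I')$ then has a run covering at least $\vartheta(I')$ columns, namely the one with the least $s\ge h_\pi(I')$.

Call $I'$ *settled* if a run actually performed there covers at least $\vartheta(I')$ columns. Call a single column $x$ settled if the initial sample covers it or $G(x,\pi(x))=0$. Let $F$ be the set of columns in no settled block. Summing over maximal settled blocks shows that the total coverage is at least $\vartheta(I)-|F|$.

We claim that $\mathbb E|F|\le1/p(J)$. If $p(J)\ge1$, then $F$ is empty. Otherwise, take an initial sample $\omega$ and a column $x\in F(\omega)$. The cell $(x,\pi(x))$ has value 1 and is absent from $\omega$. Add it to obtain $\omega^x$.

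Under $\omega^x$, column $x$ nominates $\pi(x)$. At each block $I'\ni x$, the opposite half has the same nominee as under $\omega$, if it has one. All runs of that nominee cover fewer than $\vartheta(I')$ columns, because $I'$ was unsettled. By induction, the half containing $x$ wins every time.

We can therefore recover $x$ from $\omega^x$ by following the winners downward. So the map $(\omega,x)\mapsto\omega^x$ is injective. Since $\Pr(\omega^x)\ge p(J)\Pr(\omega)$, summing over $(\omega,x)$ proves the claim.

Repeat the procedure $\lambda$ times independently. By Markov's inequality, w.h.p. some repetition has $|F|\le2/p(J)$. □

### 5.2. Widening a Solver

**Lemma 4.** *Let $b\ge2$ be a power of two, let $1\le m\le\log H$, and suppose $wb^m\le H^2$. A $(w,P,\alpha,E)$-solver yields a*

$$\big(wb^m,\ \lambda^6(P+b\lambda^{8m}),\ \alpha(1-1/\lambda)^{4m},\ 4E+16m\big)\text{-solver}.$$

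The proof, in Appendix C, applies precision sampling on top of Lemma 3.

**Proposition 1.** *There are $W=\exp(O((\log H)^{1/3}(\log\log H)^{2/3}))$ and a procedure COVER using at most $W$ passes with the following property. For each fixed matrix and path, w.h.p. at most $WK$ columns with $G(x,\pi(x))=1$ remain uncovered.*

*Proof.* Querying one cell of $J$ is a $(1,1,1,1)$-solver. Let $m=\lceil(\log H/\log\log H)^{1/3}\rceil$, and let $b$ be the least power of two with $b^{m^2}\ge H$. Apply Lemma 4 a total of $m$ times. The resulting solver has width at least $H$ and

$$P\le(2\lambda^6)^m\,b\lambda^{8m},\qquad \alpha\ge\tfrac12,\qquad E=O(m4^m).$$

The union bounds in each application multiply the failure probability by $H^{O(1)}$. This is harmless because $m\log H=o(\lambda)$.

Run the solver $1+\log_2N$ times on all rows, each time treating covered columns as zero columns. Each run reduces the uncovered value of $\pi$ from $V$ to at most $V/2+EK$. At the end it is at most $1+2EK$. Both $\log b$ and $m\log\lambda$ are $O((\log H)^{1/3}(\log\log H)^{2/3})$, which gives the result. □

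### 5.3. From Queries to Regret

Take $W$ from Proposition 1 with $H=2T$, and let $B$ be the power of two in $[WK,2WK)$. As in Gong and Johnson, break ties between contexts with independent uniform variables, so that $\mu$ has no atoms.

Given a current policy $f$, a context interval $I$ and an action $a$, put

$$d=\mathbb E[\ell(x,f(x))-\ell(x,a)\mid x\in I].$$

A *$\Delta$-comparison* alternates between $f$ and $a$ on arrivals in $I$. After $s$ pairs, it estimates $d$ with confidence radius $\rho=C\sqrt{\log T/s}$. It returns 0 if the upper confidence bound is below $\Delta$. Otherwise, it returns 1 once $\rho\le\Delta/4$.

When the confidence bounds hold:

- $d\ge\Delta$ implies answer 1, and answer 1 implies $d\ge\Delta/2$.
- The comparison uses $O(\log T/(\Delta+d^-)^2)$ pairs, where $d^-=\max\{-d,0\}$. Its excess cost over $f$ is therefore $O(\log T/\Delta)$.

**Algorithm 1: Tournament Policy Improvement**

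```
Start with any constant policy f. Play f whenever no comparison is active.
for ε = 1/2, 1/4, ..., through the first ε ≤ sqrt(WB/T) do
    Observe Θ((B/ε) log T) contexts and form B/ε empirical quantile bins.
    for Δ = 1/2, 1/4, ..., ε do
        Merge adjacent pairs of bins, leaving N = BΔ/ε bins.
        repeat twice
            Run COVER with bins as columns and Δ-comparisons as queries.
            On each covered bin, set f to an action that answered 1.
Play f in all remaining rounds.
```

**Theorem 2.** *Let $T\ge\max\{K,3\}$. With I.I.D. contexts and stationary costs, the regret of Algorithm 1 against every nondecreasing policy is at most*

$$\sqrt{KT}\,\exp\big(O((\log T)^{1/3}(\log\log T)^{2/3})\big).$$

*Proof.* We may assume $T$ is large and $WB\le T$, since otherwise the trivial bound $T$ suffices.

Before each call to COVER, draw the samples for all possible comparisons. Their answers form a fixed matrix, independent of COVER's random choices, so Proposition 1 applies.

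With probability $1-O(1/T)$, all calls to COVER succeed and all confidence bounds hold. By Chernoff bounds we may also assume that each bin in an $N$-bin partition has mass in $[1/(2N),2/N]$, and that each pass ends within $O(N\log T/\Delta^2)$ rounds. The remaining event contributes $O(1)$ regret.

Fix a nondecreasing comparator $\pi$. Let $\gamma(I)$ be the mean of $\ell(x,f(x))-\ell(x,\pi(x))$ given $x\in I$. Within phase $\epsilon$, define

$$\Phi_\Delta=\sum_I\mu(I)\,(\gamma(I)-\Delta)^+,$$

using the bins and the policy at the end of step $\Delta$. Before the first step, $\Phi_1=0$. By convexity, merging bins leaves $\sum_I\mu(I)(\gamma(I)-2\Delta)^+\le\Phi_{2\Delta}$.

Choosing one value of $\pi$ in each bin defines a path. Call a bin exceptional if $\pi$ is not constant on it, or if one of the two calls leaves it uncovered although its path cell is 1. There are at most $3WK$ such bins, of total mass at most $6\epsilon/\Delta$.

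On any other bin, each call either starts with $\gamma(I)<\Delta$ or lowers $\gamma(I)$ by at least $\Delta/2$. No call raises $\gamma(I)$ on any bin. Thus the new value of $(\gamma(I)-\Delta)^+$ is at most the old value of $(\gamma(I)-2\Delta)^+$, plus $\Delta$ if $I$ is exceptional. It follows that

$$\Phi_\Delta\le\Phi_{2\Delta}+6\epsilon.$$

After the phase, $f$ has regret at most $\epsilon+\Phi_\epsilon=O(\epsilon\log T)$ per round. The same order holds throughout the phase, by the bound for the preceding phase.

A phase has $O(W\log T)$ passes. Each lasts $O(B\log T/\epsilon^2)$ rounds and has excess cost $O(B\log T/\epsilon)$ over $f$. The phase's regret is therefore $O(WB\log^3T/\epsilon)$. Summing over phases and adding the remaining rounds gives

$$O\big(\sqrt{WBT}\log^3T\big)=O\big(W\sqrt{KT}\log^3T\big).\qquad\square$$

Theorems 1 and 2 give the following at once.

**Corollary 1.** *Fix $\zeta\in(0,1/2)$. As $K\to\infty$ with $K^{1+\zeta}\le T\le K^{1/\zeta}$,*

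$$\mathcal R(K,T)=\sqrt{KT}\exp\big((\log K)^{1/3+o(1)}\big).$$

*Any learner attaining this rate uses at least $\exp((\log K)^{1/3-o(1)})$ batches.*

**Corollary 2.** *Suppose the actions form $[0,1]$, the mean cost is 1-Lipschitz in the action, and weak directional structure holds. Then the minimax regret is $T^{2/3}\exp((\log T)^{1/3+o(1)})$.*

*Proof.* For the upper bound, use a grid of $\lceil T^{1/3}\rceil$ actions. Rounding $a^*$ to the grid preserves monotonicity and costs $O(T^{2/3})$. Apply Theorem 2.

For the lower bound, let $q(K)$ be as in Theorem 1(a), and take the largest $K$ with $K^3q(K)\le T$. Since $\log q(K)\sim(\log K)^{1/3}/(4C)$, we have $K=T^{1/3}q^{-1/3+o(1)}$.

The hard instance has $\epsilon=O(\sqrt{qN/T})=o(1/K)$. Place its actions evenly in $[0,1]$ and interpolate the Bernoulli means linearly. The result is 1-Lipschitz and has the same optimal actions. Randomized rounding turns any learner for it into a $K$-action learner with the same regret. By (1), this regret is at least $T^{2/3}q^{1/3-o(1)}$. □

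## 6. Conclusions

At polynomial horizons, the factor $K^5$ in the contextual packaging bound can be reduced to $K^{1/2+o(1)}$. Under weak directional structure alone, it cannot be reduced to $\sqrt K$ times logarithms. The remaining factor is $\exp((\log K)^{1/3+o(1)})$.

Two gaps remain. Our bounds differ by $(\log\log K)^{2/3}$ inside the exponential. The overhead in our upper bound also depends on $T$, so we do not determine the rate at arbitrary superpolynomial horizons.

## References

Aggarwal A, Klawe M, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.

Andoni A, Krauthgamer R, Onak K (2010) Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*.

Arias-Castro E, Candès E, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. *Annals of Statistics* 36.

Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

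Balseiro S, Golrezaei N, Mahdian M, Mirrokni V, Schneider J (2019) Contextual bandits with cross-learning. *NeurIPS*.

Beygelzimer A, Langford J, Li L, Reyzin L, Schapire R (2011) Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Ding X (2027) Optimal deterministic parallel search in totally monotone matrices. arXiv:2612.46010.

Gavinsky D, Lee T, Santha M, Sanyal S (2019) A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Submitted to *Management Science*.

Han Y, Zhou Z, Weissman T (2020) Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

Jiang R, Ma C (2024) Batched nonparametric contextual bandits. arXiv:2402.17732.

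Kearns M, Mansour Y, Ng A (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Annals of Statistics* 44.

Simchi-Levi D, Xu Y (2020) Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699.

## Appendix A: Proof of Lemma 1

It suffices to consider deterministic algorithms. Let $t_j$ be the least constant such that, for every algorithm on a level-$j$ box, the total variation distance between the two types is at most $t_j$ times the expected number of queries under type 0. Then $t_0=1$. We first show that $t_j\le2b^{-j}$ for $j\le n$.

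Let $\mathsf Y$ and $\mathsf N$ be the laws of a child's matrix given types 1 and 0. Under a type-0 parent, the children are independent with law

$$\mathsf M'=\delta'\mathsf Y+(1-\delta')\mathsf N,\qquad 1-\delta'=(1-\delta)\Big(1-\frac1{2b}\Big).$$

Under a type-1 parent, children off the chosen route have law $\mathsf M=\delta\mathsf Y+(1-\delta)\mathsf N$. All expectations below are under a type-0 parent.

Let $Q_u$ count the queries inside child $u$. Let $\Lambda_u\le1/\delta$ be the likelihood ratio of their answers under $\mathsf Y$ relative to $\mathsf M'$, and put $d_u=(1-\Lambda_u)^+$. Conditioning on the other children leaves an algorithm for $u$ alone. Hence $\mathbb E\Lambda_u=1$ and

$$\mathbb Ed_u\le(1-\delta')\,t_{j-1}\,\mathbb E[Q_u\mid u\text{ has type }0]\le t_{j-1}\mathbb EQ_u.\tag{2}$$

Put $\kappa=1/(2b-1)$. The likelihood ratio of $\mathsf M$ relative to $\mathsf M'$ is $r_u=1+\kappa(1-\Lambda_u)\ge1/2$. The product $R=\prod_ur_u$ is itself a transcript likelihood ratio, so $\mathbb ER=1$. The parent's likelihood ratio is

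$$\Lambda=\frac Rb\sum_{\text{routes }z}\ \prod_{u\in z}\frac{\Lambda_u}{r_u}.$$

Set $S=2\kappa\sum_ud_u$ and $\bar S=\min\{S,1\}$. We have $\Lambda_u/r_u\ge1-(1+\kappa)d_u$ and $(1+\kappa)/b=2\kappa$. Therefore $\Lambda\ge R(1-\bar S)$. Also $R\le e^{S/2}$, so $R(1-\bar S)\le1$. The total variation distance is thus

$$1-\mathbb E\min\{1,\Lambda\}\le\mathbb E[R\bar S]\le\Big(\sqrt{\mathbb ES}+\sqrt{\mathbb E(\sqrt R-1)^2}\Big)^2,$$

where the last step is the triangle inequality in $L^2$.

Use $-\log y\le1-y+(1-y)^2$ for $y\ge1/2$, together with $\mathbb E|\Lambda_u-1|=2\mathbb Ed_u$. This gives

$$\mathbb E(\sqrt R-1)^2\le-\mathbb E\log R\le\kappa^2\sum_u\mathbb E(\Lambda_u-1)^2\le\frac\kappa\delta\,\mathbb ES.$$

By (2),

$$t_j\le2\kappa\big(1+\sqrt{\kappa/\delta}\big)^2t_{j-1}\le b^{-1}(1+4b^{-1/4})\,t_{j-1}.$$

Since $n\le b^{1/4}/10$, we obtain $t_j\le2b^{-j}$.

Now let $c_j$ be the least constant such that, under type 0, expected coverage is at most $c_j$ times the expected number of queries. Then $c_0=0$. A child has $b^{j-1}$ columns and has type 1 with probability $\delta'$. Its expected coverage is therefore at most

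$$(c_{j-1}+\delta'b^{j-1}t_{j-1})\,\mathbb E[Q_u\mid u\text{ has type }0].$$

Summing over children gives $c_j\le(c_{j-1}+2\delta')/(1-\delta')$. As $\delta'\le2\delta$ and $n\delta=o(1)$, it follows that $c_n\le5n\delta$. □

## Appendix B: Proof of Lemma 2

We generate the matrix lazily, so that each box looks up its own type only when it must. We then bound the probability that the root does so.

**Lazy generation.** A cell *opens* when it is first queried. When a cell or a box other than the root opens, it requests its entry of the parent's array $\xi$. It combines this entry with its own Bernoulli$(\delta)$ variable to obtain its type. The queries of a stage are processed one at a time.

An unopened box handles requests without knowing its type. Call a route *visited* if an earlier request came from it, and let $k$ count the visited routes. At most one route is *marked*. The rules are as follows.

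| Source of the request | Response |
|---|---|
| Unvisited route, no mark exists | With probability $\frac1{4(b-k)}$, answer 1 and mark the route. With probability $\frac3{4(b-k)}$, open. Otherwise answer 0. |
| Unvisited route, a mark exists | Answer 0. |
| Visited, unmarked route | With probability $\frac1{2b}$, open. Otherwise answer 0. |
| Marked route | Open. |

For a history $\eta$ of $s$ requests and answers in $k$ routes, let $\nu(\eta)$ be the probability of giving these answers without opening. Let $P_y(\eta)$ be the probability that an array of type $y$ agrees with $\eta$. Only two kinds of history have $\nu>0$.

- All answers are 0. Then $\nu=(1-\frac kb)(1-\frac1{2b})^{s-k}$, while $P_1=1-\frac kb$ and $P_0=(1-\frac1{2b})^s$.
- Exactly one answer is 1, and it is the only request in its route. Then $\nu=\frac1{4b}(1-\frac1{2b})^{s-k}$, while $P_1=\frac1b$ and $P_0=\frac1{2b}(1-\frac1{2b})^{s-1}$.

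Bernoulli's inequality gives $\nu\le\min\{P_0,P_1\}$ in both cases.

Once a box opens and learns its type $y$, it answers the pending request and all later ones. It chooses each answer with probability proportional to $P_y-\nu$ evaluated at the extended history.

By induction, the probability of producing $\eta$ and being open is $P_y(\eta)-\nu(\eta)$. Indeed, if $\eta_0,\eta_1$ are the two extensions by the next request, the mass to be divided is

$$P_y(\eta)-\nu(\eta_0)-\nu(\eta_1)=\sum_{e\in\{0,1\}}(P_y-\nu)(\eta_e).$$

So the answers have law $P_y$. Applying this from the root downward shows that the simulation is exact. Until the root opens, nothing depends on its type. It remains to bound the probability that it opens.

**A flow.** When a box $v$ opens, define a probability distribution $\phi_v$ on its children:

1. If it has a mark, give $1/5$ to the child whose request created the mark.
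2. If it has already answered at least $b/25$ requests, add $1/(50b)$ for each of the first $\lceil b/25\rceil$ requesters.
3. Give the remainder to the child whose request opened $v$.

Set $\phi_v=0$ if $v$ never opens. For a cell $c$, let $\phi(c)$ be the product of these weights along the path from the root to $c$. Weight goes only to children that are already open, so

$$\sum_c\phi(c)=\mathbf 1\{\text{the root opens}\}.$$

Call an unopened box *warm* if it has a mark or has answered at least $b/25$ requests. Call it *cold* otherwise. For a queried cell $c$, let $a(c)$ count its warm ancestors at the start of the stage in which it is first queried.

**Cells with many warm ancestors.** Fix an execution in which the root opens, and fix a stage $t$. Walk down from the root according to the distributions $\phi_v$.

At a box that was warm at the start of stage $t$, the walk moves with probability at least $1/1250$ to a child opened before that stage. It must then end at a cell queried before that stage. Hence the cells first queried in stage $t$ with $a(c)>A$ carry flow at most $e^{-A/1250}$. Summing over stages,

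$$\sum_{c:\,a(c)>A}\phi(c)\le De^{-A/1250}.\tag{3}$$

**Cells with few warm ancestors.** Condition on the simulation up to the start of a stage, including the choice of its queries. Fix a new query $c$. If an ancestor is already open, then $\phi(c)=0$, so suppose none is.

For each ancestor $v$, let $u$ be its child containing $c$. While $v$ is unopened and $u$ has made no request, put $d=b-k$ and

$$Z_v=\begin{cases}\frac4{5d}+\frac1{8b}&\text{if there is no mark and }u\text{'s route is unvisited},\\[2pt] 1&\text{if }u\text{'s route is marked},\\[2pt] \frac1{2b}&\text{otherwise.}\end{cases}$$

When $u$ makes its request or $v$ opens, freeze $Z_v$. Its frozen value is 1 if $u$ opened $v$, is $1/5$ if $u$ created the mark, and is 0 otherwise. At the end, $\phi_v(u)\le Z_v+1/(50b)$.

We check that $Z_v$ is a supermartingale. In the second state it cannot increase. In the third, $u$'s route can never be marked, and $u$'s request opens $v$ with probability at most $1/(2b)$. In the first state there are four possible requests.

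- A request from $u$ gives expectation $\frac3{4d}+\frac1{20d}=\frac4{5d}$.
- A request from another child in $u$'s route gives at most $\frac1{4d}+\frac1{2b}\le\frac3{4d}$.
- A request from another unvisited route gives $(1-\frac1d)\big(\frac4{5(d-1)}+\frac1{8b}\big)+\frac1{4d}\cdot\frac1{2b}=\frac4{5d}+\frac1{8b}$.
- A request from a visited route leaves $Z_v$ unchanged or makes it zero.

Each application of the response table uses fresh randomness and changes at most one $Z_v$. Therefore $\prod_v(Z_v+1/(50b))$ is also a supermartingale.

Initially, a warm ancestor contributes a factor of at most 2. A cold ancestor has $k<b/25$, and contributes at most

$$\frac1b\Big(\frac56+\frac18+\frac1{50}\Big)<\frac{0.98}b.$$

The conditional expectation of $\phi(c)$ is thus at most $(0.98/b)^n(3b)^{a(c)}$. Sum this over the at most $Q$ queries with $a(c)\le A$, and add (3). □

## Appendix C: Proof of Lemma 4

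We use two facts about $\mathcal J$.

First, $\sum_{J'\in\mathcal J,\,J'\subseteq J}|J'|\le\lambda|J|$, since each row lies in at most two members of each length.

Second, if $J\in\mathcal J$ contains an interval $J_0$, then some $J'\in\mathcal J$ satisfies

$$J_0\subseteq J'\subseteq J,\qquad h(J')\le4h(J_0).\tag{4}$$

To see this, take a minimal such containing interval $J'$. If $|J'|\ge4$ and $h(J_0)\le|J'|/4$, then $J_0$ lies in two adjacent quarters of $J'$, which contradicts minimality. The cases $|J'|\le2$ are immediate.

Put $\eta=1/\lambda$. Let $\mathcal U$ consist of $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, ending at the first value that is at most $1/b$. Let $U$ take values in $\mathcal U$, with $\Pr(U\le u)=u$ for $u\in\mathcal U$. Then $|\mathcal U|\le\lambda^2$, $U\ge1/(2b)$ and $\mathbb E[1/U]\le\lambda$.

**The test.** We define a random score TEST$(I,p)$ for blocks of width $wb^d$, where $0\le d\le m$. For $d=0$, it is the number of columns covered by the procedure of Lemma 3.

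For $d\ge1$, split $I$ into $b$ equal blocks $I_i$. Draw independent copies $U_{iJ}$ of $U$, and set

$$p_i(J')=\min\Big\{\frac1{h(J')},\ \max_{J\supseteq J'}\frac{2\lambda^4p(J)}{U_{iJ}}\Big\},$$

with $1/0=\infty$. Compute $X_i=\mathrm{TEST}(I_i,p_i)$ independently and in parallel. For each $J$ with $p(J)>0$, put

$$\tau_J=\frac1{\lambda^3p(J)},\qquad C_J=\#\{i:X_i\ge\tau_JU_{iJ}\},$$

$$S_J=\sum_i(X_i-\tau_J)^++\tau_J\big((1-\eta)C_J-\lambda^3\big).$$

Return $\max\{0,\max_JS_J\}$.

By Bernstein's inequality, a sum of independent $[0,1]$ variables with mean $\sigma$ is within $\eta\sigma/2+\lambda^2$ of its mean w.h.p. We use this several times.

**Valuable paths give high scores.** Put $\alpha_d=\alpha(1-\eta)^{4d}$ and $E_d=4E+8d$. We claim that if $\pi(I)\subseteq J$ and $p(J)>0$, then w.h.p.

$$\mathrm{TEST}(I,p)\ge\alpha_dV_\pi(I)-E_dh_\pi(I)-2/p(J).\tag{5}$$

For $d=0$, this is Lemma 3. For $d\ge1$, use (4) to choose $J_i\subseteq J$ containing $\pi(I_i)$, with $h(J_i)\le4h_\pi(I_i)$. Write $\tau=\tau_J$. Since $2/p_i(J_i)\le8h_\pi(I_i)+\eta\tau U_{iJ}$, induction gives

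$$X_i\ge v_i-\eta\tau U_{iJ},\qquad v_i=\alpha_{d-1}V_\pi(I_i)-E_dh_\pi(I_i).$$

Let $v_i'=v_i^+/(1+\eta)$. Whenever $\tau U_{iJ}\le v_i'$, we have $X_i\ge v_i'$, so $i$ is counted in $C_J$. In particular, $(X_i-\tau)^+\ge(v_i'-\tau)^+$.

The events $\tau U_{iJ}\le v_i'$ are independent. Each has probability at least $\min\{1,v_i'/\tau\}/(1+\eta)-1/b$. Concentration yields

$$S_J\ge(1-\eta)^3\sum_iv_i'-2\tau\lambda^3\ge(1-\eta)^4\sum_iv_i^+-2/p(J),$$

which implies (5).

**High scores can be realized.** Suppose a completed test with $d\ge1$ has a positive score, attained at $J$. For every $i$ and every $u\in\mathcal U$, draw a fresh $p_i$ conditional on $U_{iJ}=u$, and test $(I_i,p_i)$. Let $Y_i$ be the largest fresh score in $I_i$. Retain the best test in $I_i$, including the original one. Its score is $\max\{X_i,Y_i\}$.

For fixed $(I,p)$ and $J$, the fresh score for $u$ has the law of $X_i$ given $U_{iJ}=u$. Writing $\tau=\tau_J$,

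$$\Pr(X_i\ge\tau U_{iJ})\le\sum_u\Pr(U=u)\Pr(Y_i\ge\tau u)\le\mathbb E\min\{1,Y_i/\tau\}.$$

The sub-blocks are independent. Applying concentration to both sums gives, w.h.p.,

$$(1-\eta)C_J-\lambda^3\le\sum_i\min\{1,Y_i/\tau\}.$$

We take a union bound over all $J$ and all tests performed, including sub-tests. The inequality therefore holds for those selected after their scores are seen.

Since $\max\{X_i,Y_i\}\ge(X_i-\tau)^++\min\{\tau,Y_i\}$, the retained scores sum to at least $S_J$. Repeat this step in parallel on the retained tests with positive scores, until $d=0$. Those scores count columns actually covered in disjoint blocks. So w.h.p. we cover at least as many columns as the initial score.

**The solver and its cost.** Given $(I,J_0)$, pad $I$ with zero columns to width $wb^m$. If $h(J_0)=0$, read that row in one pass.

Otherwise, choose $J\supseteq J_0$ by (4). Set $p(J)=1/h(J)$ and $p=0$ elsewhere. Run the test and realize its score. By (5), the coverage is at least

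$$\alpha_mV_\pi(I)-(4E+8m+8)\,h(J_0),$$

which meets the stated guarantee.

Every rate function used satisfies $p(J)\le1/h(J)$, so each term in its load is at most 2. The first fact about $\mathcal J$ gives

$$\|p_i\|\le2\lambda^5\sum_J\frac{|J|\min\{1,p(J)\}}{U_{iJ}}.$$

The summands are independent, are each at most $4b$, and have total mean at most $\lambda\|p\|$. Hence $\|p_i\|\le\lambda^7(\|p\|+b)$ w.h.p., even when one $U_{iJ}$ is fixed.

The initial load is at most 2, so w.h.p. every load at $d=0$ is at most $b\lambda^{8m}$. Let any test at $d=0$ with a larger load return zero without querying. This preserves the independence and the conditional laws used above.

Each parallel family of tests then takes at most $\lambda^3(P+b\lambda^{8m})$ passes. There are at most $1+m|\mathcal U|\le\lambda^3$ such families. □
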